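# Neuron Growth Control by Juggling: Generic Length Assignment and Axon Selection for Several Neurites Fed by One Soma

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one nonnegative input, the tubulin concentration in the soma, can control several identical neurites separately. Each neurite obeys the nonlinear moving-boundary model used in backstepping control of axon growth. We assume that the neurites would vanish at distinct times if the supply were cut off, which holds for an open and dense set of initial states. Then $N$ pulses, of unrestricted height but arbitrarily small integral, bring $N$ neurites exactly to any $N$ positive lengths at any sufficiently late time. This depends on the volume of the growth cone: without it, neurites with ordered initial states never overtake one another. Under the same assumption, any chosen neurite can be regulated to a length $l_{\rm s}$, while all the others survive with lengths tending to zero, if and only if $l_{\rm s}$ does not exceed an explicit critical length.

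## I. Introduction

A young neuron sprouts several similar neurites, one of which becomes the axon. All of them elongate by assembling tubulin supplied by the same soma. An intervention at the soma therefore acts on every neurite at once.

Diehl et al. [1] modeled a single axon by a parabolic PDE with a moving boundary, coupled to an ODE for the growth cone, and classified its steady states. Competition for tubulin between neurites was studied with compartment models in [2], [3]. Well-posedness of a two-neurite free boundary model of vesicle transport was proved in [4].

Demir, Koga and Krstic [5] introduced boundary control of the model in [1], and proved local stability of a linearized error system under a backstepping law. Output feedback [6], input delay [7] and event triggering [8] followed, all with local guarantees for one axon. Controllability with nonnegative inputs has been studied for a single Stefan interface [9], and simultaneous control for linear heat equations on a fixed domain [10]. We know of no control result for several neurites on one soma.

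This paper asks whether the actuator of [5] can tell identical neurites apart. For generic initial states it can, far beyond what the steady states suggest. A constant input supports at most two steady lengths [1], yet any $N$ lengths can be reached at a prescribed late time. The reason is that a pulse of small integral launches an almost retracted neurite arbitrarily far and hardly affects the others. We also find the exact range of set points at which a chosen neurite can be held while the others shrink.

Serving several bodies in turn with one actuator is an idea from robotic juggling [11]. Comparing cumulative masses is a standard device for diffusion equations [12]. The launching estimate, which rests on Hardy's inequality, appears to be new.

Section II gives the model and Section III the inputs. The results are stated and proved in Section IV, and Section V concludes.

## II. Modeling of Neurite Growth

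### A. Several neurites on one soma

Each of $N\ge2$ neurites satisfies the equations of [1], [5]:

$$
\begin{aligned}
c_t&=Dc_{xx}-ac_x-gc,\qquad 0<x<l(t),\\
c(0,t)&=c_{\rm s}(t),\qquad c(l(t),t)=c_{\rm c}(t),\\
l_{\rm c}\dot c_{\rm c}&=(a-gl_{\rm c})c_{\rm c}-Dc_x(l,t)-(c_{\rm c}+\kappa)\dot l,\\
\dot l&=r(c_{\rm c}-c_\infty).
\end{aligned}\tag{1}
$$

Here $c$ is the tubulin concentration, $c_{\rm c}$ its value in the cone, $l$ the length, and $l_{\rm c}$ the cone volume per unit cross-section. In the notation of [5], $r=r_{\rm g}$ and $\kappa=\tilde r_{\rm g}l_{\rm c}/r_{\rm g}$. All parameters are positive and common to the neurites. We add a neurite index only when needed.

An *input* is a locally bounded measurable function $c_{\rm s}\ge0$, shared by all neurites. For smooth inputs, the same solution is produced by the total soma flux $q_{\rm s}=-\sum_i\partial_xc_i(0,t)$. As in [5], this flux may have either sign.

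**Problem:** Choose $c_{\rm s}$ so that the lengths $l_1,\dots,l_N$ reach separately prescribed values, or so that a chosen neurite converges to a set point while the others stay short.

### B. Steady-state solution

Let $\lambda_\pm=(a\pm\sqrt{a^2+4Dg})/(2D)$. The steady profile of length $L$ is $\phi(L-x)$, where [1], [5]

$$
\phi(y)=c_\infty\big(K_+e^{-\lambda_+y}+K_-e^{-\lambda_-y}\big),\qquad K_\pm=\frac12\pm\frac{a-2gl_{\rm c}}{2\sqrt{a^2+4Dg}}.
$$

We also use $\psi(y)=(e^{-\lambda_-y}-e^{-\lambda_+y})/(\lambda_+-\lambda_-)$, for which $\psi(0)=0$, $\psi'(0)=1$ and $\psi'>0$. Both functions solve $Df''+af'-gf=0$. Comparing their data at zero gives

$$
D\phi=c_\infty(D\psi'+gl_{\rm c}\psi).\tag{2}
$$

Thus $\phi>0$ on $[0,\infty)$, every critical point there is a strict minimum, and $\phi(y)\to\infty$. Define the *critical length*

$$
L^*=\max\{y\ge0:\phi(y)\le c_\infty\}.
$$

Since $\phi(0)=c_\infty$ and $D\phi'(0)=(gl_{\rm c}-a)c_\infty$, we have $L^*>0$ exactly when $a>gl_{\rm c}$. Moreover, $\phi<c_\infty$ on $(0,L^*)$. If $L>L^*$, then $\phi<\phi(L)$ on $[0,L)$. The nominal parameters of [1] give $L^*\approx65.6$ mm.

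### C. Solutions and vanishing times

The state of a neurite is $S=(c(l\,\cdot),c_{\rm c},l)$, in the space $\mathcal S=L^2_+(0,1)\times[0,\infty)\times(0,\infty)$. The response of the half-line $x>0$ to a boundary value $u$ is

$$
w[u](x,t)=\int_0^t\Gamma(x,t-s)u(s)\,ds,\qquad \Gamma(x,t)=\frac{x\,e^{-(x-at)^2/(4Dt)-gt}}{\sqrt{4\pi Dt^3}}.
$$

For $x\ge\rho>0$, the kernel and each of its derivatives are bounded by $Ce^{-\mu(x+t)}$ with $\mu>0$. Also $\int_0^\infty\Gamma\,dt\le1$ and $\int_0^\infty\Gamma\,dx\le Ct^{-1/2}$.

**Lemma 1.** *Each state and input determine a unique maximal solution on an interval $[0,\tau)$. It is nonnegative, and if $\tau<\infty$, then $c$ is bounded near $\tau$ and $l(t)\to0$ as $t\uparrow\tau$. Furthermore:*

*(a) If $K\ge c_\infty+2a/r$, $c(\cdot,t_0)\le K$, and $c_{\rm s}\le K$ on $[t_0,t_1]$, then $c\le K$ on that interval while the solution exists.*

*(b) If $T<\tau$, all data near $(S,c_{\rm s})$ in $\mathcal S\times L^1(0,T)$ give solutions on $[0,T]$. The functions $c_{\rm c}$, $l$ and the rescaled profile of $c-w[c_{\rm s}]$ are Lipschitz in the data, with values in $C([0,T];\mathbb R^2\times L^2)$. At each positive time this profile is bounded, uniformly over these data.*

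*Proof.* Put $w=w[c_{\rm s}]$ and $z=c_{\rm c}-w(l,t)$. Write $(c-w)(ly,t)=yz+V(y,t)$, and change time by $d\vartheta=dt/l^2$. Then $V$ has zero Dirichlet data. With $\xi=(z,l,t)$, system (1) becomes

$$
V'=DV_{yy}+F_0(\xi)+F_1(\xi)V,\qquad \xi'=G_0(\xi)+G_1(\xi)V.
$$

The operators $F_1,G_1$ involve only $V$, $V_y$ and $V_y(1)$, so they are bounded from $H^{7/4}\cap H^1_0$ to $L^2$ and $\mathbb R^3$. The input enters only through $w$ and its derivatives at $x=l$. For $l>0$ the coefficients are therefore smooth in $\xi$ and locally Lipschitz in $c_{\rm s}\in L^1$.

The Dirichlet heat semigroup maps $L^2$ to $H^{7/4}$ with norm $O(\vartheta^{-7/8})$. Duhamel's formula is thus a contraction for short times in the norm

$$
\sup_\vartheta\big(|\xi|+\|V\|_{L^2}+\vartheta^{7/8}\|V\|_{H^{7/4}}\big).
$$

This is the usual semilinear argument [13, Ch. 3]. It gives existence, uniqueness, smoothing and Lipschitz dependence. The bound $\|V'\|_{L^2}\le C/\vartheta$ transfers the last property to the time $t$, proving (b).

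For the sign and for (a), approximation lets us assume smooth inputs. Let $n=\min(c,0)$ and $n_{\rm c}=n(l,t)$. Integration by parts gives

$$
\frac{d}{dt}\Big(\int_0^ln^2dx+l_{\rm c}n_{\rm c}^2\Big)\le(a-\dot l)n_{\rm c}^2-2\kappa n_{\rm c}\dot l.
$$

The last term is nonpositive, because $c_{\rm c}<0$ implies $\dot l<0$. Gronwall's inequality gives $n=0$. With $n=(c-K)_+$ instead, the same derivative is at most $n_{\rm c}c_{\rm c}(2a-\dot l)\le0$, which proves (a).

If $\tau<\infty$, then (a) bounds $\dot l$ near $\tau$, so $l$ has a limit. If this limit were positive, the linear equation for $V$ would have bounded coefficients, and the solution would continue. ∎

We call $\tau$ the *vanishing time*. With $v=rc_\infty$, nonnegativity gives

$$
\dot l\ge-v,\qquad l(t)\le v(\tau-t).\tag{3}
$$

Under zero input, $\tau$ is finite. Indeed, the total mass $\int_0^lc\,dx+l_{\rm c}c_{\rm c}+\kappa l$ then has derivative at most $-gl_{\rm c}c_{\rm c}$. Hence $\int c_{\rm c}\,dt$ is bounded, and $l(t)\le C-vt$.

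An $N$-tuple of states is called *separated* if its vanishing times under zero input are pairwise distinct.

## III. Control Design

### A. Pulses

Fix a smooth function $h\ge0$ with compact support in $(0,1)$ and integral one. A *pulse* with start $t_0$, duration $s$ and dose $\varepsilon$ is

$$
p(t)=\varepsilon s^{-1}h\big((t-t_0)/s\big).\tag{4}
$$

We address a neurite by starting a pulse just before it would vanish, and we take $s<l(t_0)/v$. By (3), the neurite survives the pulse. Length assignment uses pulses alone.

### B. Baseline for the chosen neurite

Regulation to a set point $l_{\rm s}\in(0,L^*]$ also needs a baseline supply. Here $a>gl_{\rm c}$, so $K_\pm>0$ and $|\lambda_-|<g/a<1/l_{\rm c}$. Consequently $\phi$ and $\chi=\phi-l_{\rm c}\phi'$ are positive on all of $\mathbb R$. Define

$$
m_L(x)=\kappa L+l_{\rm c}c_\infty+\int_0^{L-x}\phi(y)\,dy,\qquad M(L)=m_L(0).
$$

Since $M'>\kappa$, a Lipschitz function $\beta:\mathbb R\to[0,c_\infty]$ is defined by

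$$
\beta(M(L))=\operatorname{median}\{0,\ c_\infty,\ (2-L/l_{\rm s})\phi(L)\}.
$$

It vanishes on $[M(2l_{\rm s}),\infty)$. Since $\phi<c_\infty$ on $(0,l_{\rm s})$,

$$
\operatorname{sign}\big(\beta(M(L))-\phi(L)\big)=\operatorname{sign}(l_{\rm s}-L)\qquad(L>0).\tag{5}
$$

Let $p$ be the sum of the pulses applied after a time $T$, and put $W(x,t)=\int_x^\infty w[p](y,t)\,dy$. For the chosen neurite, set

$$
m(x,t)=\int_x^lc\,dy+l_{\rm c}c_{\rm c}+\kappa l-W(x,t).
$$

For $t\ge T$ and a small $\varepsilon>0$, the control law is

$$
c_{\rm s}=b+p,\qquad b(t)=\big(1-\varepsilon e^{-(t-T)}\big)\,\beta(m(0,t)).\tag{6}
$$

## IV. Proof of Main Results

**Theorem 1.** *The separated states are open and dense in $\mathcal S^N$. Start from a separated state, and let $T$ exceed all its vanishing times under zero input. For any $L_1,\dots,L_N>0$ and any $\varepsilon>0$, there is an input consisting of $N$ disjoint pulses, with $\int c_{\rm s}\,dt<\varepsilon$, under which all neurites survive on $[0,T]$ and*

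$$
l_i(T)=L_i,\qquad i=1,\dots,N.
$$

**Theorem 2.** *Fix an index $j$ and a set point $l_{\rm s}>0$.*

*(i) If $l_{\rm s}\le L^*$, then from every separated state there is a continuous input under which all neurites survive forever and*

$$
(l_j,c_{{\rm c},j})\to(l_{\rm s},c_\infty),\qquad l_i\to0\quad(i\ne j).
$$

*(ii) If $l_{\rm s}>L^*$, then for any initial state and input under which all neurites survive forever and $(l_j,c_{{\rm c},j})\to(l_{\rm s},c_\infty)$, we have $\limsup_{t\to\infty}l_i(t)\ge l_{\rm s}$ for every $i$.*

Some condition on the initial state is necessary in Theorem 1, since neurites with equal states remain equal. The cone volume is necessary too.

**Proposition 1.** *Set $l_{\rm c}=0$ in (1), keeping $\kappa>0$. Consider two nonnegative classical solutions with the same input, and put $m_i=\int_x^{l_i}c_i\,dy+\kappa l_i$. If initially $l_1<l_2$ and $m_1<m_2$ on $[0,l_1]$, then $l_1<l_2$ as long as both solutions exist.*

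The hypothesis is an open condition. It holds, for example, if initially $l_1<l_2$ and $c_1\le c_2$.

### A. Basic idea of the proof

A pulse adds a multiple of its dose to a weighted first moment of the tubulin. A moving cone carries its contents along, which adds a multiple of $l_{\rm c}\int\dot l^{\,2}dt$ to the same moment. A pulse forces a very short neurite to grow at least like $\sqrt t$, and the derivative of $\sqrt t$ just fails to be square integrable. The moment therefore becomes arbitrarily large, which is impossible for a neurite of bounded length.

### B. Useful identities and inequalities

For a test function $f(x,t)$ with $f(0,t)=0$, put $E_f=\int_0^lfc\,dx+l_{\rm c}f(l,t)c_{\rm c}$. Two integrations by parts in (1) give

$$
\begin{aligned}
\dot E_f={}&Df_x(0,t)c_{\rm s}+\int_0^l(f_t+Df_{xx}+af_x-gf)c\,dx\\
&+\big[l_{\rm c}(f_t+f_x\dot l)-Df_x-gl_{\rm c}f\big]_{x=l}\,c_{\rm c}-\kappa f(l,t)\dot l.
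\end{aligned}\tag{7}
$$

For nonsmooth inputs, this holds in integrated form by approximation. Write $E=E_\psi\ge0$. Using (2) and $c_{\rm c}=c_\infty+\dot l/r$, we obtain

$$
\frac{d}{dt}\big(E+R(l)\big)=D\big(c_{\rm s}-\phi(l)\big)+\frac{l_{\rm c}}r\psi'(l)\,\dot l^{\,2},\tag{8}
$$

where $R'=(D/r-l_{\rm c}c_\infty)\psi'+(gl_{\rm c}/r+\kappa)\psi$.

**Lemma 2.** *Let $(S^n,c_{\rm s}^n)\to(S,c_{\rm s})$ in $\mathcal S\times L^1_{\rm loc}$. Then $\liminf\tau^n\ge\tau$. If $\tau<\infty$ and all these inputs are bounded by some $\bar c<c_\infty$ on a fixed neighborhood of $\tau$, then $\tau^n\to\tau$.*

*Proof.* The first assertion is Lemma 1(b). For the second, fix $t_0<\tau$ inside the neighborhood. The functions $w[c^n_{\rm s}](\cdot,t_0)$ are uniformly bounded, since the inputs are bounded near $t_0$ and in $L^1$. By Lemma 1, for large $n$ all the solutions are bounded by one constant $K$ on a smaller neighborhood of $\tau$, while they exist.

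Let $Y=E_f$ with $f=x/l(t)$. For $l\le1$, (7) gives

$$
\dot Y\le D(\bar c-c_{\rm c})/l+C,\qquad l_{\rm c}c_{\rm c}\le Y\le l_{\rm c}c_{\rm c}+Kl.
$$

Fix $\bar c<c_0<c_1<c_\infty$. Choose $\rho,\mu>0$ so that $K\rho<l_{\rm c}(c_1-c_0)$, and so that $\dot Y\le-\mu/l$ whenever $l\le\rho$ and $c_{\rm c}\ge c_0$.

For the limit solution, $Y\ge0$, while $\int^\tau dt/l=\infty$ by (3). Hence there are times $t_1$ arbitrarily close to $\tau$ with $c_{\rm c}(t_1)<c_0$ and $l(t_1)<\rho$. The same inequalities hold for large $n$, so $Y^n(t_1)<l_{\rm c}c_1$.

While $l^n\le\rho$, the function $Y^n$ cannot reach $l_{\rm c}c_1$, since it is strictly decreasing near that level. Thus $c^n_{\rm c}<c_1$, and $l^n$ keeps decreasing at speed at least $r(c_\infty-c_1)$. It follows that

$$
\limsup\tau^n\le t_1+\frac{l(t_1)}{r(c_\infty-c_1)}.
$$

Now let $t_1\uparrow\tau$. ∎

**Lemma 3.** *For $H,\delta>0$ there is a constant $B$, independent of the state and input, such that $E(t_0)\le B$ whenever $0<l\le H$ on $[t_0,t_0+\delta]$.*

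*Proof.* Take $t_0=0$. Let $G(x,t)=(4\pi Dt)^{-1/2}e^{-x^2/(4Dt)}$ and

$$
f(x,t)=e^{gt}\big[G(H+1-x,\delta-t)-G(H+1+x,\delta-t)\big].
$$

This function is smooth on $[0,H]\times[0,\delta]$ and vanishes at $x=0$ and at $t=\delta$. It satisfies $f_x\ge0$, $f_t+Df_{xx}=gf$, and $f(\cdot,0)\ge\mu\psi$ for some $\mu>0$.

Since $-v\le\dot l\le rc_{\rm c}$, (7) gives $\dot E_f\ge-Cc_{\rm c}$. Therefore

$$
\mu E(0)\le E_f(0)\le C\int_0^\delta c_{\rm c}\,dt\le C(H/r+c_\infty\delta).\qquad∎
$$

### C. Launching a short neurite

**Lemma 4.** *For $\varepsilon,H,\delta>0$ there is $\eta>0$ with the following property. Suppose that $l(t_0)\le\eta$ and $\int_{t_0}^{t_0+s}c_{\rm s}\,dt\ge\varepsilon$ for some $s<l(t_0)/v$. Then $l$ exceeds $H$ at some time in $[t_0,t_0+\delta)$, whatever the rest of the state and input may be.*

*Proof.* Take $t_0=0$, and suppose that $l\le H$ on $[0,\min(\delta,\tau))$. The positive constants $C,\mu,t_1,t_2$ below depend only on $\varepsilon,H,\delta$ and the parameters.

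By (8) and Young's inequality,

$$
\dot E\ge Dc_{\rm s}+\mu\dot l^{\,2}-C.\tag{9}
$$

Put $t_1=\min\{\delta/3,\ D\varepsilon/(4C)\}$, and assume $\eta<vt_1$. We have $\tau>s$ by (3), and (9) gives $E\ge D\varepsilon/2$ on $[s,2t_1]\cap[0,\tau)$. Since $E\to0$ at a vanishing time, $\tau>2t_1$. Lemma 3 now bounds $E$ on $[0,t_1]$, and (9) yields

$$
E\le C\ \text{ on }[0,t_1],\qquad\int_0^{t_1}\dot l^{\,2}dt\le C.\tag{10}
$$

Next use the test function $\zeta=\psi^3$. On $[0,H]$,

$$
D\zeta''+a\zeta'-g\zeta=6D\psi\psi'^2+2g\psi^3\ge\mu\psi,\qquad \zeta\le C\zeta'\le Cx^2.
$$

In (7), the terms at the tip sum to at least $\zeta'(l)\big(l_{\rm c}\dot l^{\,2}/r-C|\dot l|-C\big)\ge-Cl^2$. Consequently, on $[0,t_1]$,

$$
\dot E_\zeta\ge\mu\int_0^l\psi c\,dx-Cl^2,\qquad 0\le E_\zeta\le\psi(l)^2E\le Cl^2.\tag{11}
$$

The cone's contribution to $E$ satisfies

$$
\int_0^t\psi(l)c_{\rm c}\,dt'=c_\infty\int_0^t\psi(l)\,dt'+\frac1r\int_{l(0)}^{l(t)}\psi(y)\,dy.\tag{12}
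$$

By (3), $l(t')\le l(t)+vt$ for $t'\le t$. Integrating (11) and using (12), we get

$$
\frac{D\varepsilon t}{4}\le\int_0^tE\,dt'\le C\big(l(t)^2+t^2\big),\qquad 2s\le t\le t_1.
$$

Hence there is $t_2\in(0,t_1]$ such that $l(t)^2\ge\mu t$ on $[2s,t_2]$.

Put $t_\eta=\max\{2\eta/v,\ 4\eta^2/\mu\}$. On $[t_\eta,t_2]$ we have $l(t)-l(0)\ge\frac12\sqrt{\mu t}$. Hardy's inequality gives

$$
\int_0^{t_2}\dot l^{\,2}dt\ge\frac14\int_0^{t_2}\frac{(l(t)-l(0))^2}{t^2}\,dt\ge\frac{\mu}{16}\log\frac{t_2}{t_\eta}.
$$

For small $\eta$, this contradicts (10). ∎

### D. Proof of Theorem 1

By Lemma 2, the vanishing time under zero input is continuous on $\mathcal S$, so separation is an open condition. Letting one neurite evolve under zero input for a short time $s$ changes its state slightly and lowers its vanishing time by exactly $s$. This proves density.

Now label the vanishing times $\tau_1<\dots<\tau_N<T$. Choose open intervals $I_j\ni\tau_j$ with disjoint closures in $(0,T)$. Put $H=2\max_iL_i+vT$ and $\delta=T-\sup I_N$.

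We construct inputs

$$
u^j_\theta=\sum_{i\le j}\theta_ip_{i,\theta},\qquad\theta\in[0,1]^N,
$$

starting from $u^0_\theta=0$. Each $p_{i,\theta}$ is a pulse supported in $I_i$ that depends continuously in $L^1$ on $\theta_1,\dots,\theta_{i-1}$ only. We maintain the property that, under $u^j_\theta$, each neurite $i>j$ vanishes in $I_i$.

*Choice of the $j$th pulse.* First choose its dose $\varepsilon_j<\varepsilon/N$. By Lemma 2 and compactness of the cube, a sufficiently small dose preserves the stated property for every pulse supported in $I_j$. We also require $\varepsilon_j\le e_i/N$ for $i<j$, where $e_i$ is fixed below at stage $i$.

Let $\hat\tau_j(\theta)\in I_j$ be the vanishing time of neurite $j$ under $u^{j-1}_\theta$. It is continuous by Lemma 2. Choose $\eta_j$ small enough for Lemma 4 with $(\varepsilon_j,H,\delta)$, and so that

$$
t_j(\theta)=\hat\tau_j(\theta)-\eta_j/v\in I_j\quad\text{for all }\theta.
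$$

The length $l_j(t_j(\theta))$ is continuous in $\theta$ and lies in $(0,\eta_j]$. Choose a duration $s_j<\min_\theta l_j(t_j(\theta))/v$. Formula (4) now defines $p_{j,\theta}$.

*Effect on neurite $j$.* Let $g_j(\theta)$ be $l_j(T)$ under $u^j_\theta$, with value zero if the neurite vanishes by time $T$. This function is continuous. Where it is positive, this follows from Lemma 1(b). Elsewhere the neurite vanishes after the last pulse has ended, so Lemma 2 and (3) apply. By construction, Lemma 4 and (3),

$$
g_j=0\ \text{ if }\theta_j=0,\qquad g_j>2L_j\ \text{ if }\theta_j=1.\tag{13}
$$

The set $Q_j=\{g_j\ge L_j/4\}$ is compact. By Lemma 1(b), there is $e_j>0$ such that, for $\theta\in Q_j$, any further input of integral at most $e_j$ keeps neurite $j$ alive through $T$ and changes $l_j(T)$ by at most $L_j/4$. This completes stage $j$.

*Choice of $\theta$.* For $\theta\in Q_j$, let $f_j(\theta)$ be $l_j(T)$ under the full input $u^N_\theta$. Then $f_j$ is continuous and $|f_j-g_j|\le L_j/4$. Take a continuous function $\omega_j:\mathbb R\to[0,1]$ that is zero below $L_j/4$ and one above $L_j/2$. Define

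$$
\Phi_j=g_j+\omega_j(g_j)(f_j-g_j)\ \text{ on }Q_j,\qquad \Phi_j=g_j\ \text{ elsewhere}.
$$

The map $\Phi$ is continuous on the cube. By (13), $\Phi_j<L_j$ on the face $\theta_j=0$, and $\Phi_j>L_j$ on the face $\theta_j=1$. The Poincaré–Miranda theorem [14] states that any such map takes the value $(L_1,\dots,L_N)$.

At a point where it does, $g_j\ge3L_j/4$ for every $j$. Hence all neurites survive and $f_j=\Phi_j=L_j$. ∎

### E. Regulating the chosen neurite

**Lemma 5.** *Let $0<l_{\rm s}\le L^*$. Suppose that the input vanishes just before $T$, and that the chosen neurite satisfies $\kappa(l(T)-v)>M(2l_{\rm s})$. There is $\varepsilon\in(0,1)$ such that the following holds for every continuous $p\ge0$ on $[T,\infty)$ with $p(T)=0$ and $\int p\,dt\le\varepsilon$. Under (6), this neurite has a unique global solution, and $(l,c_{\rm c})\to(l_{\rm s},c_\infty)$.*

*The map $p\mapsto b$ is causal and continuous in $L^1_{\rm loc}$. If $p=0$, then $b=0$ on $[T,T+1]$.*

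*Proof.* Start the time at $T$ in the definition of $w$. Then

$$
m(0,t)=\int_0^l\big(c-w[c_{\rm s}]\big)dx+\int_0^lw[b]\,dx-W(l,t)+l_{\rm c}c_{\rm c}+\kappa l.
$$

For two nearby pairs $(b,p)$, Lemma 1(b) and the kernel bounds give

$$
|\Delta m(0,t)|\le C\int_T^t(t-s)^{-1/2}|\Delta b(s)|\,ds+C\|\Delta p\|_{L^1(T,t)}.
$$

Thus (6) is a weakly singular Volterra equation with a bounded Lipschitz nonlinearity. Contraction and Gronwall's inequality [13, Lemma 7.1.1] give a unique continuous solution, causal and continuous in $p$, for as long as the neurite survives. If $p=0$, then $m(0,t)\ge\kappa l(t)>M(2l_{\rm s})$ on $[T,T+1]$, so $b=0$ there.

Let $\mathcal P=\partial_t-D\partial_{xx}+a\partial_x+g$. Direct calculation from (1) gives

$$
\begin{aligned}
&\mathcal Pm=g\kappa l,\qquad -m_x(0,t)=\beta(m(0,t))+e_0,\\
&(m+l_{\rm c}m_x)(l,t)=\kappa l+e_1,\qquad l_{\rm c}\dot l/r=m(l,t)-\kappa l-l_{\rm c}c_\infty+e_2.
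\end{aligned}\tag{14}
$$

Here $e_0=b-\beta(m(0,t))$, $e_1=(l_{\rm c}w[p]-W)(l,t)$ and $e_2=W(l,t)$. While $l\ge l_{\rm s}/2$, the kernel bounds show that these errors are $O(\varepsilon)$ and tend to zero as $t\to\infty$.

Put $\underline L=l_{\rm s}/2$. Choose $\overline L>l(T)$ with $\kappa\overline L>\max_xm(x,T)$. Fix $\gamma\in(0,l_{\rm s}/2)$, and consider $C^1$ paths

$$
L_-(t)\in[\underline L,\ l_{\rm s}-\gamma],\qquad L_+(t)\in[l_{\rm s}+\gamma,\ \overline L].
$$

For $\sigma=\pm1$ and $\nu=2/l_{\rm c}$, define

$$
d_\sigma=\sigma(m_{L_\sigma}-m)-\delta e^{\nu(L_\sigma-x)}.
$$

We claim that, for sufficiently small $\delta>0$, there is $\delta'>0$ such that the inequalities

$$
L_-<l<L_+,\qquad d_\pm>0\ \text{ on }[0,l]\tag{15}
$$

persist as long as $|\dot L_\pm|$ and $|e_0|,|e_1|,|e_2|$ are at most $\delta'$.

At a first failure, all the weak inequalities hold. Drop the subscript $\sigma$ and consider the four possibilities.

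1. *$d$ vanishes at an interior point.* Then $\mathcal Pd\le0$ there. However, $a\nu>g$, so
$$
\mathcal Pd=g\kappa\sigma(L-l)+\delta(D\nu^2+a\nu-g)e^{\nu(L-x)}+O(\delta')>0.
$$

2. *$d$ vanishes at $x=l$.* Then $d+l_{\rm c}d_x\le0$ there. However, (14) and $\chi>0$ give
$$
d+l_{\rm c}d_x=\sigma\int_0^{L-l}(\kappa+\chi)\,dy+\delta e^{\nu(L-l)}+O(\delta')>0.
$$

3. *$d$ vanishes at $x=0$.* Then $d_x\ge0$ there. However, $m(0,t)=M(L)+O(\delta)$, so (5) gives
$$
d_x=\sigma\big(\beta(M(L))-\phi(L)\big)+O(\delta+\delta')<0.
$$

4. *$l=L$.* Then $\sigma(\dot l-\dot L)\ge0$. However, (14) gives
$$
l_{\rm c}\sigma(\dot l-\dot L)/r=-d(l,t)-\delta+O(\delta')<0.
$$

Each case is impossible, which proves the claim.

At time $T$, (15) holds with $L_-=\underline L$, $L_+=\overline L$ and small $\delta$, because $m\ge\kappa l>M(2l_{\rm s})$. Keep these paths constant, take $\gamma=l_{\rm s}/4$, and choose $\varepsilon$ so small that the errors are at most $\delta'$. Then (15) holds forever, and the solution is global.

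Now let $\gamma$ be arbitrarily small. Decreasing $\delta$ preserves (15). Wait until the errors stay below the corresponding $\delta'$, and then move $L_\pm$ slowly to $l_{\rm s}\pm\gamma$. It follows that $l\to l_{\rm s}$ and $m-m_{l_{\rm s}}\to0$ uniformly. The last equation in (14) gives $\dot l\to0$, that is, $c_{\rm c}\to c_\infty$. ∎

### F. Keeping the other neurites alive for all time

**Lemma 6.** *Let $c_{\rm s}=b+p$, where either $b=0$, or $b$ is as in Lemma 5 and $\int p\,dt<\varepsilon$. Suppose that $p$ is a finite sum of pulses and that a neurite vanishes at a finite time $\tau$ after they have ended. For any $t^*>\tau$, one further pulse, of arbitrarily small dose and supported arbitrarily shortly before $\tau$, makes it vanish exactly at $t^*$. Any finite vanishing time later than $\tau$ of another neurite changes by an arbitrarily small amount.*

*Proof.* Fix a small dose, and take $\eta$ from Lemma 4 with $H=vt^*$ and $\delta=1$. We may decrease $\eta$ freely. Let $p_0$ be a pulse of this dose with start $t_0=\tau-\eta/v$ and duration less than $l(t_0)/v$. By (3), $l(t_0)\le\eta$.

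Add $\theta p_0$ to $p$, where $0\le\theta\le1$. The neurite survives the pulse. On bounded time intervals, $b$ is bounded by a constant less than $c_\infty$ that does not depend on $\theta$. By Lemma 2, the new vanishing time is therefore continuous in $\theta$, with values in $(0,\infty]$.

It equals $\tau$ at $\theta=0$ and exceeds $t^*$ at $\theta=1$, so it takes the value $t^*$. The last assertion also follows from Lemma 2. ∎

*Proof of Theorem 2(i).* Define time slots $J_n=(\sqrt n,\sqrt{n+1})$. Choose $n_0$ so large that $T=\sqrt{n_0}$ exceeds all the initial vanishing times and $\sqrt{n_0+N-1}<T+1$.

First take $b=0$, and treat the neurites in order of their vanishing times. Use Lemma 6 to move the vanishing times of the neurites other than $j$ into $J_{n_0},\dots,J_{n_0+N-2}$, one in each slot. When the turn of neurite $j$ comes, use Lemma 4 to launch it beyond $v(T+1)+M(2l_{\rm s})/\kappa$ before the next pulse starts and before $T$. At each step, take the dose small enough to preserve the slots already assigned, and to keep the remaining vanishing times distinct and less than $T$.

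By (3), Lemma 5 applies to neurite $j$ at time $T$. Switch to (6). Without further pulses, $b=0$ on $[T,T+1]$, so the assigned slots are unchanged.

Suppose inductively that all pulses so far end before $\sqrt n$, and that the other neurites would vanish in $J_n,\dots,J_{n+N-2}$, one in each slot. Use Lemma 6 to move the earliest vanishing time to $J_{n+N-1}$, by a pulse supported in $J_n$. Take its dose less than $\varepsilon2^{-n}$, and small enough to keep the others in their slots.

The resulting input has finitely many pulses on every bounded interval, and Lemma 5 gives the convergence of neurite $j$. On $[0,\sqrt n]$, the input agrees with the one available before step $n$. Hence every other neurite survives, and (3) gives

$$
0<l_i(t)\le v\big(\sqrt{n+N-1}-\sqrt{n-1}\big),\qquad t\in\overline{J_{n-1}},\quad n>n_0.
$$

The right side tends to zero. ∎

*Proof of Theorem 2(ii).* Apply (8) to neurite $j$. Since $E\ge0$, $l_j\to l_{\rm s}$ and $\dot l_j\to0$,

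$$
\liminf_{t\to\infty}\frac1t\int_0^tc_{\rm s}\,dt'\ge\phi(l_{\rm s}).
$$

Suppose that another neurite eventually satisfies $l_i\le\ell<l_{\rm s}$. Lemma 3 bounds its moment $E$ for all large times. Since the last term of (8) is nonnegative,

$$
\limsup_{t\to\infty}\frac1t\int_0^tc_{\rm s}\,dt'\le\max_{[0,\ell]}\phi.
$$

For $l_{\rm s}>L^*$, this maximum is less than $\phi(l_{\rm s})$ by Section II-B, a contradiction. ∎

### G. Proof of Proposition 1

Suppose that the lengths first meet at a time $t_*$. For $t\le t_*$, the difference $d=m_2-m_1$ satisfies

$$
\mathcal Pd=g\kappa(l_2-l_1)\ge0\ \text{ on }(0,l_1),\qquad d_x(0,t)=0,
$$

$$
d(l_1,t)=\kappa(l_2-l_1)+\int_{l_1}^{l_2}c_2\,dx.
$$

The last expression is positive before $t_*$ and zero at $t_*$. The strong maximum principle gives $d>0$ on $[0,l_1)$. Hopf's boundary lemma [15, Ch. 3], applied after straightening the boundary, gives $d_x=c_1-c_2<0$ at the common tip at time $t_*$. Thus $\dot l_2(t_*)>\dot l_1(t_*)$, which is impossible at a first meeting. ∎

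## V. Conclusion

From generic initial states, one nonnegative soma concentration can assign the lengths of any number of identical neurites at a prescribed late time. It can also regulate any chosen neurite while the others shrink, exactly for set points up to $L^*$.

These are statements about model (1). The inputs have no uniform amplitude bound, the soma must be able to absorb tubulin, and the neurites pass through very small lengths. Theorem 1 prescribes lengths and not concentration profiles. We have not determined what is reachable with bounded inputs, or whether separation can be weakened to pairwise distinctness of the initial states.
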